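# Hiding a Sequence of Length $L$ Takes $L^{11/8}$ Random Insertions

Claude

*Autonomous unpublished manuscript*

## Abstract

Insertion-only diffusion models start generation from an i.i.d. string, so they pay for any trace of the data that survives noising. Baron et al. proved that this cost, a KL divergence, vanishes for a fixed sequence as the number of insertions grows. That limit leaves open how much noise a long sequence needs. We prove two-sided bounds for every sequence of length $L$ and every noised length $N$. Up to constants, the divergence lies between
$$\frac LN+\frac{L^{11/4}}{N^2}+\frac{L^{11/3}}{N^{8/3}}\qquad\text{and}\qquad\frac{L^2}{N}.$$
Both ends are attained for all $L$ and $N$ when the insertion probabilities are rational. For arbitrary insertion probabilities, the divergence can tend to zero along growing sequences if and only if $N/L^{11/8}\to\infty$. The exponent is achieved by sequences that are balanced on blocks of length about $L^{1/4}$ and otherwise random.

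## 1 Introduction

SCISOR [1] learns to shorten proteins by undoing random insertions. Its forward process has no stationary distribution. The model rests instead on Theorem 4.1 of [1]: for a fixed starting sequence, the noised sequence approaches an i.i.d. string in KL divergence as the number of insertions $M$ tends to infinity. We call this divergence the *prior gap*.

In practice every insertion costs compute, and sequence lengths vary widely. We would therefore like to know the gap as a function of both $M$ and the length $L$. Earlier work implies that $M\gg L^2$ is always enough, and that uniformly random binary sequences need $M\gg L^{3/2}$. To our knowledge it was not known whether any sequence can do with less, or even whether $M\gg L$ could suffice for some.

We settle this question and determine the range of the gap.

- We prove a **lower bound for every sequence, every length and every number of insertions**. In particular, the gap cannot vanish unless $M\gg L^{11/8}$.
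- We construct sequences for which **the gap vanishes as soon as $M\gg L^{11/8}$**.
- We obtain the **smallest possible gap up to constant factors**, in three regimes and with no logarithmic loss.
- We deduce that **every fixed noise schedule pays a positive cost per letter**, whatever the data.

## 2 Background

**The prior gap** Let $\pi$ be a distribution with full support on an alphabet of $s\ge2$ letters, and let $\pi_*=\min\pi$. We write $w=w_1\cdots w_L$ for the starting sequence $X_0$ of [1], and set
$$N=L+M,\qquad \rho=L/N.$$
Given $M$, the forward process chooses a uniform subset $I=\{I_1<\dots<I_L\}$ of $[N]$, writes $w$ in those positions, and fills the others independently from $\pi$ [1]. Call the result $X$ and its law $p_w$. The prior is $q=\pi^{\otimes N}$. We study
$$K(w,N)=\mathrm{KL}(p_w\,\|\,q).$$
The theorem of [1] states that $K(w,N)\to0$ as $N\to\infty$ with $w$ fixed.

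**The likelihood ratio** With $\varphi_y(\cdot)=\mathbf 1(\cdot=y)/\pi(y)-1$,
$$Z:=\frac{p_w(X)}{q(X)}=\mathbb E_I\prod_{j=1}^L\big(1+\varphi_{w_j}(X^{(I_j)})\big).\tag{1}$$
Put $\chi^2(w,N)=\mathbb E_qZ^2-1$. Jensen's inequality gives $K\le\log(1+\chi^2)\le\chi^2$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\pi$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$.

## 3 Related work

**Counting hidden words** The ratio $Z$ is a normalized subsequence count, studied for fixed $w$ by Flajolet, Szpankowski and Vallée [2]. Janson and Szpankowski [3] allow $L$ to grow, mainly in the range $L=o(\sqrt N)$. Their Lemma 3.2 already implies our upper bound of order $L^2/N$. Our lower-bound term $L/N$ adapts their Lemma 3.6. Our contributions are the other two terms and the matching construction.

**Random starting sequences** For uniformly random binary $w$, Alencar, Moreira and Silva [4] locate the detection threshold at $N\asymp L^{3/2}$. At fixed $\rho$, the average gap determines the information rate of a deletion channel with i.i.d. input. Jeong and Pernice [5] proved that this rate is positive, and Sun [6] showed that it has order $\rho^3$. We use the pairs-of-embeddings second moment found in these papers, and Sun's device of revealing coarsely rounded positions at bounded entropy cost. Their lower bounds rely on the randomness of $w$, whereas ours holds for every $w$.

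**Extremal starting sequences** For uniform bits, minimizing $K$ is the same as maximizing the posterior input entropy of a deletion channel. Atashpendar, Roscoe and Ryan [7] posed this problem and proposed alternating sequences as the optimum. These are optimal for $M=1$ [8] and $M=2$ [9]. We find the order of the optimal value for all $M$.

## 4 Sharp bounds on the prior gap

Define
$$\mathcal R(L,N)=\rho+\rho^2L^{3/4}+\rho^{8/3}L.$$
Let $\nu=0$ if all entries of $\pi$ are rational, and $\nu=1/4$ otherwise. The rational case covers uniform insertions and the empirical letter frequencies used in [1].

**Theorem 4.1.** (Proof in App. A.1) *For all $N\ge L\ge1$ and every sequence $w$ of length $L$,*
$$c\,\mathcal R(L,N)\le K(w,N)\le(\pi_*^{-1}-1)\frac{L^2}{N}.$$
*Conversely,*
$$\max_wK(w,N)\ge c\frac{L^2}N,\qquad \min_wK(w,N)\le C\big(\rho L^\nu+\rho^2L^{3/4}+\rho^{8/3}L\big).$$
*Hence $\min_wK\asymp\mathcal R$ whenever $\pi$ is rational or $N\le L^{3/2}$. For every $\pi$, as $L\to\infty$,*
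$$\min_wK(w,L+M)\to0\quad\Longleftrightarrow\quad M/L^{11/8}\to\infty.$$

For rational $\pi$ the three regimes are as follows.

| Noised length | Order of the smallest gap |
|---|---|
| $L\le N\le L^{11/8}$ | $L^{11/3}/N^{8/3}$ |
| $L^{11/8}\le N\le L^{7/4}$ | $L^{11/4}/N^2$ |
| $N\ge L^{7/4}$ | $L/N$ |

The theorem rests on two propositions. Sec. 4.1 gives a test that works against every sequence, and Sec. 4.2 gives sequences against which no test does better.

### 4.1 Every sequence leaves a trace

The intuition is a dimension count, in the spirit of Welch's bound [10]. Cut $X$ into cells that each hold about $D$ letters of $w$. Over a window of somewhat fewer than $D$ cells, the contribution of $w$ to the cell sums is nearly determined by where in $w$ the window starts. That location is known to within $\sqrt L$, so only about $\sqrt L/D$ essentially different vectors can occur. Once $D$ is a large multiple of $L^{1/4}$, they cannot span the space of cell sums. In the remaining directions only inserted letters contribute, and $X$ has too little variance.

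**Proposition 4.2.** (Proof in App. A.2) *There is $\ell_0=\ell_0(\pi)$ such that, for every $w$, every $N\ge L$ and every integer $\ell_0\le\ell\le L+1$,*
$$K(w,N)\ge c\rho^2L\,\ell^{-1/4}-C\lfloor L/\ell\rfloor.$$

### 4.2 Stratified sequences leave the smallest trace

Balancing letter counts within blocks removes the slow fluctuations that expose an i.i.d. sequence. Blocks that are too short create detectable correlations of their own. We use length about $L^{1/4}$, tapered near the ends, where positions in $X$ are more predictable.

**The blocks** Put $\bar\jmath=\min(j,L+1-j)$ and $d(j)=\max(1,L^{-1/12}\bar\jmath^{\,1/3})$. Let $b_0$ be the least common denominator of $\pi$ if $\pi$ is rational, and $1$ otherwise. Partition $[L]$ from left to right, giving the block that starts at $j$ length $b_0\lceil d(j)\rceil$. Truncate the last block at $L$.

**The letters** We fill the blocks independently by stratified sampling. Identify each letter $y$ with an interval of length $\pi(y)$ in a partition of $[0,1)$. For a block $B$, split $[0,1)$ into $|B|$ equal strata and draw one uniform point from each. Put these points in uniformly random order and read off their letters. Call the resulting sequence $W$.

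**Proposition 4.3.** (Proof in App. A.3) *There is $\Lambda=\Lambda(\pi)\ge1$ such that, for all sufficiently large $L$ and all $N\ge N_0(L):=\lceil\Lambda L^{11/8}\rceil$,*
$$\mathbb E\,\chi^2(W,N)\le C\big(\rho L^\nu+\rho^2L^{3/4}\big).$$

When $N<N_0(L)$, we attain the bound of Thm. 4.1 by concatenating shorter sequences of this kind.

## 5 A fixed schedule pays for every letter

In SCISOR, $M$ is negative binomial with parameters $L+1$ and $\alpha=\alpha(1)$, and $\mathbb E_MK(w,L+M)$ is the first term of the loss.

**Corollary 5.1.** (Proof in App. A.4) *For every $w$ and every $\alpha\in(0,1]$,*
$$c\big(\alpha+\alpha^2L^{3/4}+\alpha^{8/3}L\big)\le\mathbb E_MK(w,L+M)\le(\pi_*^{-1}-1)\,\alpha L.$$

Thus $\alpha=o(1/L)$ makes this term vanish for all data, while no data make it vanish unless $\alpha=o(L^{-3/8})$. A schedule that ignores length pays at least $c\alpha^{8/3}$ nats per letter in this term.

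## 6 Conclusion

We have replaced the fixed-sequence limit of [1] by sharp finite bounds, and shown that $L^{11/8}$ is the exact scale beyond which a sequence can be hidden. Two questions remain.

**Irrational insertion probabilities** For irrational $\pi$ and $N>L^{3/2}$, our bounds on the minimum differ by a factor of up to $L^{1/4}$. The threshold is unaffected.

**Natural sequences** We have not optimized the constants, and we do not determine where natural proteins fall between the two extremes.

## A Proofs

Set $I_0=0$, $I_{L+1}=N+1$, $J(i)=|I\cap[i]|$, and $\bar\rho=(L+1)/(N+1)\in[\rho,2\rho]$. Let $I^+$ be a uniform $(L+1)$-subset of $[N+1]$. We use two standard facts. A hypergeometric variable has variance at most its mean, and
$$\mathbb E(I_{j+d}-I_j)=d/\bar\rho,\qquad\operatorname{Var}(I_{j+d}-I_j)\le d/\bar\rho^2.\tag{2}$$
Lemmas A.1–A.5 are collected in App. A.5.

### A.1 Proof of Theorem 4.1

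**The maximum** Let $I'$ be an independent copy of $I$. By (1),
$$\mathbb E_qZ^2=\mathbb E_{I,I'}\prod_{(a,b):\,I_a=I'_b}\frac{\mathbf 1(w_a=w_b)}{\pi(w_a)}.\tag{3}$$
With $\beta=\pi_*^{-1}-1$, this is at most
$$\mathbb E(1+\beta)^{|I\cap I'|}=\sum_{S\subseteq[N]}\beta^{|S|}\,\mathbb P(S\subseteq I)^2\le(1+\beta\rho^2)^N.$$
Hence $K\le\beta L^2/N$.

Since $q$ is a product measure, $K$ is at least the sum of the divergences of the single-letter marginals. Pinsker's inequality therefore gives
$$K(w,N)\ge2\sum_i\big(\mathbb P(X^{(i)}=w_1)-\pi(w_1)\big)^2.\tag{4}$$
For constant $w$ each difference equals $\rho(1-\pi(w_1))$, so $K\ge cL^2/N$.

**The lower bound** Let $\delta=(1-\max\pi)/2$. For $i\le\lceil\delta/\rho\rceil$, the difference in (4) is at least
$$\mathbb P(I_1=i)-\rho\pi(w_1)\ge\rho\big(1-(i-1)\rho-\pi(w_1)\big)\ge\delta\rho.$$
Thus $K\ge c\rho$, which suffices if $L<\ell_0$. Otherwise, Prop. 4.2 with $\ell=L+1$ gives $K\ge c\rho^2L^{3/4}$.

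Now take $\ell=\lceil\lambda\rho^{-8/3}\rceil$ for a large constant $\lambda\ge\ell_0$. If $\ell\le L$, Prop. 4.2 gives
$$K\ge(L/\ell)(c\lambda^{3/4}-C)\ge c\rho^{8/3}L.$$
If $\ell>L$, then $\rho^{8/3}L\le C$, and so $\rho^{8/3}L\le C\rho^2L^{3/4}$. In both cases $K\ge c\mathcal R$.

**The minimum** For bounded $L$ use $K\le\beta\rho L$. For large $L$ and $N\ge N_0(L)$ use Prop. 4.3. Since $K$ is nonincreasing in $N$ by data processing, these two bounds also give, for each $t\ge1$, a sequence $w^{[t]}$ of length $t$ with $K(w^{[t]},N')\le C$ for all $N'\ge N_0(t)$.

Suppose $N<N_0(L)$, and put $\ell=\lfloor(8\Lambda\rho)^{-8/3}\rfloor\le L$. If $\ell=0$, then $\rho\ge c$ and $K\le\beta\rho L$ suffices. Otherwise, form $w$ from copies of $w^{[\ell]}$, each followed by one separator letter, and a final piece $w^{[t]}$ with $0\le t\le\ell$. There are at most $2L/\ell$ pieces.

Condition on the positions of the separators in $X$. By convexity, $K$ is at most the expected conditional divergence. The stretches between separators are conditionally independent, and each is a noised copy of its piece. Each separator contributes at most $\log(1/\pi_*)$, and an empty piece contributes nothing.

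A piece of length $1\le t\le\ell$ occupies $N'$ positions, where $N'+1$ has the moments (2) with $d=t+1$. Since $N_0(t)\le t/(4\rho)$ is at most half this mean, Chebyshev's inequality gives $\mathbb P(N'<N_0(t))\le4/(t+1)$. The piece contributes at most $\beta t$ on that event and at most $C$ otherwise. Hence $K(w,N)\le CL/\ell\le C\rho^{8/3}L$.

The last two claims follow because $\rho L^{1/4}\le\rho^2L^{3/4}$ when $N\le L^{3/2}$, and because $\rho^2L^{3/4}=(L^{11/8}/N)^2$. ∎

### A.2 Proof of Proposition 4.2

Fix a function $f$ on the alphabet with mean $0$ and variance $1$ under $\pi$. Let $v\in\mathbb R^N$ equal $f(w_j)$ at position $I_j$ and $0$ outside $I$. Define
$$A(j)=\sum_{1\le t\le\min(j,L)}f(w_t)\quad(j\in\mathbb Z),\qquad\Phi(d)=\sum_{j\in\mathbb Z}\big(A(j+d)-A(j)\big)^2.$$
Then $\sqrt\Phi$ is subadditive and $\Phi(1)\le CL$.

We choose a small $\varepsilon=\varepsilon(\pi)$ at the end; the constants $C$ below do not depend on it. Set
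$$D=\lceil\varepsilon^{-5/2}\ell^{1/4}\rceil,\quad n=\lceil D/\bar\rho\rceil,\quad k=\lceil\varepsilon^2D\rceil,\quad m=kn,\quad g=\lceil\varepsilon D\rceil,\quad R=\sqrt\ell/\varepsilon.$$
Then $R/g\le\varepsilon k$ and $\mu:=\bar\rho n\in[D,D+1]$. Taking $\ell_0$ large in terms of $\varepsilon$ ensures that $\varepsilon^2D\ge1$, $D^2\le L$, $g\le\sqrt\ell$ and $m\le N/2$.

**Side information** Let $Y$ consist of the integers
$$Y_a=\big\lfloor(\bar\rho I_{a\ell}-a\ell)/\sqrt\ell\big\rfloor,\qquad0\le a\le\lfloor L/\ell\rfloor.$$
We have $Y_0=0$, and (2) gives $\mathbb E|Y_{a+1}-Y_a|\le2$. So the Shannon entropy satisfies $\operatorname{Ent}(Y)\le C\lfloor L/\ell\rfloor$. It suffices to derive a contradiction from
$$K':=K(w,N)+\operatorname{Ent}(Y)\le\varepsilon\rho^2L/D.\tag{5}$$

Call $j\in\{0,\dots,L\}$ *plausible at $i$* if $|\bar\rho i-j-\sqrt\ell\,Y_{\lfloor j/\ell\rfloor}|\le R$. Put $E_j=\bar\rho I_j-j-\sqrt\ell\,Y_{\lfloor j/\ell\rfloor}$ and $G_j=I_{j+1}-I_j$. By (2), $\mathbb EE_j^2\le4\ell$ and $\mathbb EG_j^2\le2/\bar\rho^2$. Since $J(i)=j$ means $I_j\le i<I_{j+1}$,
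$$\mathbb E\,\#\{i:J(i)=j,\ j\text{ not plausible at }i\}\le\frac{\mathbb E[G_j(|E_j|+\bar\rho G_j)]}{R}\le\frac{C\varepsilon}\rho.\tag{6}$$

**A small gap forces regular partial sums** We claim that (5) implies
$$\Phi(d)\le CL(d+d^2/D)\qquad(d\ge0).\tag{7}$$
By subadditivity it is enough to bound $\kappa=\max_{1\le d\le D}\Phi(d)/(Ld)$. Let $d_*$ attain the maximum. Since $\kappa\le Cd_*$, we may assume $d_*\ge100$.

For $d\in[d_*/2,d_*]$, the inequality $\sqrt{\Phi(d)}\ge\sqrt{\Phi(d_*)}-\sqrt{\Phi(d_*-d)}$ gives $\Phi(d)\ge\kappa Ld_*/12$. The terms of $\Phi(d)$ with $j\notin[0,L-d]$ total at most $Cd_*^3\le CLd_*$.

Put $n_*=\lfloor3d_*/(4\bar\rho)\rfloor$. By Chebyshev's inequality, $H=|I^+\cap[n_*]|$ lies in $[d_*/2,d_*]$ with probability at least $1/2$. Define the symmetric matrix $Q_*$ by
$$x^\top Q_*x=n_*^{-2}\sum_{i=0}^{N-n_*}(x_{i+1}+\dots+x_{i+n_*})^2.$$
Then $0\preceq Q_*\preceq\mathrm{Id}$, and its diagonal entries are at most $1/n_*$. By Lem. A.2 and $d_*\ge\bar\rho n_*$,
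$$\mathbb E\,v^\top Q_*v=\frac1{\bar\rho n_*^2}\,\mathbb E\sum_{j=0}^{L-H}\big(A(j+H)-A(j)\big)^2\ge\Big(\frac\kappa{24}-C\Big)\frac L{n_*}.$$
On the other hand, (5) gives $K'\le\rho^2N/n_*$. Lem. A.1 with $r=N/n_*$ then yields $\mathbb E\,v^\top Q_*v\le CL/n_*$. Thus $\kappa\le C$, proving (7).

**The test** For $0\le i\le N-m$, divide the window $(i,i+m]$ into $k$ cells of length $n$. Let $S_ix\in\mathbb R^k$ list the sums of $x$ over these cells. For $j\in\mathbb Z$, define the template $\tau(j)\in\mathbb R^k$ by
$$\tau(j)_b=A(j+\lfloor b\mu\rfloor)-A(j+\lfloor(b-1)\mu\rfloor).$$
Draw $u$ uniformly from $\{0,\dots,g-1\}$, independently of everything else. Let $\hat\jmath$ denote $j$ rounded down to the grid $u+g\mathbb Z$. Let $\Pi_i$ project $\mathbb R^k$ onto the orthogonal complement of $\{\tau(\hat\jmath):j\text{ plausible at }i\}$. Define $Q$ by
$$x^\top Qx=\frac1{mn}\sum_{i=0}^{N-m}\|\Pi_iS_ix\|^2.$$
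This matrix depends only on $(Y,u)$. It satisfies $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le r:=N/n\asymp L/D$.

**The test keeps most directions** There are at most $L/g+2$ relevant grid points. The integers $j$ that round to a given one take at most two values of $\lfloor j/\ell\rfloor$, so its template is used in at most $CR/\rho$ windows. Therefore
$$\sum_i(k-\operatorname{tr}\Pi_i)\le CNR/g\le C\varepsilon Nk.$$
Let $H_{i,b}$ count the elements of $I$ in cell $b$ of window $i$. Then $\mathbb E|H_{i,b}-\rho n|\le\sqrt{\rho n}$ and $0\le(\Pi_i)_{bb}\le1$. There are between $N/2$ and $N$ windows, and $\rho n\ge D/2$. So for small $\varepsilon$,
$$\mathbb E\sum_{t\in I}Q_{tt}=\frac1{mn}\mathbb E\sum_{i,b}H_{i,b}(\Pi_i)_{bb}\ge\rho r\Big(\frac12-C\varepsilon-\frac1{\sqrt{\rho n}}\Big)\ge\frac{\rho r}4.\tag{8}$$

**The test removes the signal** Let $j_i$ be $J(i)$ rounded down to the grid. For each $i$, the difference $U=J(i)-j_i$ is uniform on $\{0,\dots,g-1\}$ and independent of $I$. We have
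$$\|\Pi_iS_iv\|^2\le2\|S_iv-\tau(j_i)\|^2+2\|\tau(j_i)\|^2\,\mathbf 1(J(i)\text{ not plausible at }i).\tag{9}$$

The first term is at most $8\sum_{b=0}^k\big(A(J(i+bn))-A(j_i+\lfloor b\mu\rfloor)\big)^2$. By Lem. A.2, the expectation of the $b$th square, summed over $i$, is at most $\bar\rho^{-1}\mathbb E\,\Phi(|\Delta_b|)$, where
$$\Delta_b=|I^+\cap[bn]|-\lfloor b\mu\rfloor+U.$$
Here $\mathbb E\Delta_b^2\le C(k\mu+g^2)\le C\varepsilon^2D^2$. By (7), the first terms of (9) have total expectation at most $C\varepsilon NkD$.

Next, (7) gives $\sum_{j\in\mathbb Z}\|\tau(j)\|^2\le CkLD$. Plausibility does not depend on $u$, so by (6) the second terms also have total expectation at most $C\varepsilon NkD$. Consequently
$$\mathbb E\,v^\top Qv\le\frac{C\varepsilon NkD}{mn}\le C\varepsilon\rho r.\tag{10}$$

Apply Lem. A.1 for each $u$ and average. By (5), $K'\le C\varepsilon\rho^2r$. Together with (8) and (10), this gives $(1/4-C\varepsilon)\rho r\le C\sqrt\varepsilon\,\rho r$, which is false for small $\varepsilon$. ∎

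### A.3 Proof of Proposition 4.3

For large $L$ we have
$$|B|\asymp d(j)\qquad(j\in B).\tag{11}$$
Indeed, a block starting at $j$ with $d(j)>1$ has length at most $2b_0\bar\jmath^{\,1/3}\le\bar\jmath/2$. Any other block has length at most $b_0$, and $d\le2$ on it. By (11), the largest block length $D$ is at most $CL^{1/4}$, and the number of blocks is at most $C\sum_j1/d(j)\le CL^{3/4}$.

The main task is to choose $\Lambda$ so that
$$\mathbb E\,\chi^2(W,N_0)\le C.\tag{12}$$
We first deduce the proposition from (12).

**Reduction to one noise level** Decompose $Z=\sum_{S\subseteq[N]}Z_S$ into its orthogonal Hoeffding components under $q$. Put $\sigma_k^2(N)=\sum_{|S|=k}\|Z_S\|^2$, so that $\chi^2=\sum_{k\ge1}\sigma_k^2$.

Let $Z^0$ be the likelihood ratio at length $N_0$. Then $Z(X)=\mathbb E_TZ^0(X|_T)$, where $T$ is a uniform $N_0$-subset of $[N]$. By Cauchy–Schwarz,
$$\|Z_S\|^2\le\mathbb P(S\subseteq T)\ \mathbb E_T\big[\mathbf 1(S\subseteq T)\,\|(Z^0(X|_T))_S\|^2\big].$$
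Summing over $S$ gives $\sigma_k^2(N)\le(N_0/N)^k\sigma_k^2(N_0)$. Given (12), the components with $k\ge2$ therefore contribute at most $C\rho^2L^{3/4}$ in expectation.

For $k=1$, write $p_{ij}=\mathbb P(I_j=i)$. By (1), $\sigma_1^2=\sum_i\|\sum_jp_{ij}\varphi_{W_j}\|^2_{L^2(\pi)}$. Each $W_j$ has law $\pi$, so different blocks contribute independent centered vectors. Within a block the letters are exchangeable. If $\bar p_i$ is the average of $p_{ij}$ over $j\in B$, this gives
$$\mathbb E\Big\|\sum_{j\in B}p_{ij}\varphi_{W_j}\Big\|^2\le C\sum_{j\in B}(p_{ij}-\bar p_i)^2+\zeta_B\,\bar p_i^{\,2},\qquad\zeta_B=\mathbb E\Big\|\sum_{j\in B}\varphi_{W_j}\Big\|^2.$$
The count of each letter $y$ in $B$ is within $2$ of $|B|\pi(y)$, so $\zeta_B\le C$. For rational $\pi$ the counts are exact, and $\zeta_B=0$, except possibly in the last block.

Bound the first sum by $|B|^2\sum_{j,j+1\in B}(p_{i,j+1}-p_{ij})^2$, and bound $\bar p_i^{\,2}$ by $|B|^{-1}\sum_{j\in B}p_{ij}^2$. Lem. A.3 then yields
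$$\mathbb E\sigma_1^2\le C\rho\sum_jd(j)^2\,\bar\jmath^{\,-3/2}+C\rho\sum_{B:\zeta_B\ne0}\ \sum_{j\in B}d(j)^{-1}\bar\jmath^{\,-1/2}\le C\rho L^\nu,$$
where we used $\sum_j\bar\jmath^{\,-5/6}\le CL^{1/6}$.

It remains to prove (12). From now on $N=N_0$, so $\rho\le\Lambda^{-1}L^{-3/8}$. The constants below do not depend on $\Lambda\ge1$.

**Two embeddings form a walk** Read $[N]$ from left to right. Record a step $(1,0)$, $(0,1)$ or $(1,1)$ at each position that lies in $I$ only, in $I'$ only, or in both. This gives a path $\gamma$ from $(0,0)$ to $(L,L)$. We regard a $(1,1)$ step ending at $(a,b)$ as an *edge* between positions $a$ and $b$ of $W$, and call it a *loop* if $a=b$. By (3),
$$1+\mathbb E\chi^2=\mathbb E\,G(\gamma),\qquad G(\gamma)=\mathbb E_W\prod_{\text{edges }(a,b)}\frac{\mathbf 1(W_a=W_b)}{\pi(W_a)}.$$

Let $P$ be the law of the walk $(S_t)$ whose three steps have probabilities proportional to $1,1,z$, where $z=\rho/(1-\rho)$. A $(1,1)$ step has probability $\theta=\rho/(2-\rho)$.

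Generate $I$ and $I'$ as independent Bernoulli($\rho$) sets conditioned to have size $L$. Before conditioning, the number of steps is $\mathrm{Bin}(N,\rho(2-\rho))$ and the steps follow $P$. A path with $|\gamma|$ steps therefore has probability
$$P(\gamma)\,\frac{\mathbb P(\mathrm{Bin}(N,\rho(2-\rho))=|\gamma|)}{\mathbb P(\mathrm{Bin}(N,\rho)=L)^2}\le C\sqrt L\,P(\gamma).\tag{13}$$

**Averaging over the letters** For a block $B$, let

- $r_B$ count the edges touching $B$;
- $n_B$ count the non-loop edges with both ends in $B$;
- $c_B$ count the positions of $B$ touched by two edges.

We claim that, for a constant $C_0$,
$$G(\gamma)\le s^{\#\text{loops}}\exp\sum_B\Big(-\frac{(s-1)n_B}{|B|}+C_0e_B\Big),\tag{14}$$
where
$$e_B=\frac{n_B+\mathbf 1(r_B\ge2)}{|B|^2}+\frac{r_B^2\,\mathbf 1(r_B\ge4)+c_B}{|B|}.$$

The edges define an increasing partial injection, so their graph consists of isolated loops and simple paths. Give the components independent labels, uniform for a loop and with law $\pi$ for a path. Write $\mathbb E^*$ for the expectation over labels. Let $g_B$ be the density in Lem. A.4, evaluated at the labels of the touched positions of $B$. Summing over the letters at the touched positions gives
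$$G(\gamma)=s^{\#\text{loops}}\ \mathbb E^*\prod_Bg_B.$$

If $r_B\ge4$ or $c_B\ge1$, use $g_B\le\exp(4r_B^2/|B|)$. Since $n_B\le r_B$, this is at most the factor for $B$ in (14).

Each label enters at most two of the remaining factors, because the interior vertices of a path lie in blocks with $c_B\ge1$. We apply Finner's inequality [11]: if each of a family of independent variables enters at most two of the nonnegative functions $g_B$, then $\mathbb E\prod g_B\le\prod(\mathbb Eg_B^2)^{1/2}$.

A remaining block with at most one touched position has $g_B=1$. Any other has at most six touched positions, and has $n_B\ge1$ or $r_B\ge2$. For such a block, with labels $y_i$, Lem. A.4 gives
$$\tfrac12\log\mathbb E^*g_B^2\le-\frac1{|B|}\sum_{i<j}\mathbb E^*\Gamma(y_i,y_j)+\frac C{|B|^2}.$$
The expectation of $\Gamma$ is $s-1$ for two positions on the same path. It is $s^{-2}\sum_y\pi(y)^{-1}-1\ge0$ for two loops, and $0$ otherwise. The sum is therefore at least $(s-1)n_B$, which proves (14).

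**Absorbing the loops and freeing the endpoint** Let $\tilde P$ agree with $P$, except that from points with $a=b$ the step weights are $1,1,sz$. Then $s^{\#\text{loops}}P(\gamma)$ equals $\tilde P(\gamma)$ times one factor $1+(s-1)\theta$ for each step leaving such a point. Let $u_B$ count the $j\in B$ for which the walk visits $(j-1,j-1)$, and put
$$F_B=(s-1)\big(\theta u_B-n_B/|B|\big)+C_0e_B.$$
By (13) and (14),
$$1+\mathbb E\chi^2\le C\sqrt L\ \tilde E\big[e^{\sum_BF_B};\ \text{the walk visits }(L,L)\big].$$

Split the blocks at a boundary $L_1\in[L/3,2L/3]$. Let $F$ and $F'$ be the sums of $F_B$ over the left and right blocks, and use $e^{F+F'}\le e^{2F}+e^{2F'}$.

The variable $F$ is determined when $\min(a,b)$ first reaches $L_1$. From there, Lem. A.5 bounds the probability of visiting $(L,L)$ by $C/\sqrt L$. So the term $e^{2F}$ contributes at most $C\tilde Ee^{2F}$.

Reversing a path from $(0,0)$ to $(L,L)$ preserves its $\tilde P$-probability. It turns $F'$ into the left sum for the reflected partition, up to an error of at most $(s-1)\theta$. That partition also satisfies (11), which is the only property we use below. It therefore suffices to show $\tilde Ee^{2F}\le C$.

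Write $F=F_1+F_2+F_3$, where, summing over left blocks,
$$F_2=C_0\sum_B\Big(\frac{\mathbf 1(r_B\ge2)}{|B|^2}+\frac{r_B^2\mathbf 1(r_B\ge4)}{|B|}\Big),\qquad F_3=C_0\sum_B\frac{c_B}{|B|}.$$
By Hölder's inequality, we need only show $\tilde Ee^{6F_i}\le C$ for $i=1,2,3$.

**The terms $F_2$ and $F_3$** For disjoint finite sets $B$ of positions and nondecreasing functions $\psi_B$, we claim
$$\tilde E\exp\sum_B\psi_B(r_B)\le\prod_B\Big(\mathbb E\,e^{2\psi_B(\mathrm{Bin}(2|B|,\,sz))}\Big)^{1/2}.\tag{15}$$
Each $B$ has $2|B|$ slots, one for each position and each coordinate of the walk. Suppose $r$ edges have touched $B$ so far and $t$ slots have not yet been reached. Set $T_B=\mathbb E\,e^{2\psi_B(r+\mathrm{Bin}(t,sz))}$, which is nondecreasing in $r$ and $t$. Given that a step uses a slot of $B$, it is an edge with probability at most $sz$. So $T_B$ is a supermartingale. From any state, at most two of the $T_B$ can change. By Cauchy–Schwarz, $\prod_B\sqrt{T_B}$ is a supermartingale too, and (15) follows.

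For $6F_2$ we have $\psi_B(r)\le Cr$ when $r\le2|B|$. The binomial variable equals $r$ with probability at most $(C\rho|B|)^r/r!$. Using $e^x-1\le xe^x$ and $\rho^2D^3\le C$, each expectation in (15) is at most
$$1+C(\rho^2+\rho^4|B|^3)\le1+C\rho^2.$$
For $6F_3$, apply (15) to the singletons $\{j\}\subseteq B$ with $\psi(r)=6C_0\mathbf 1(r\ge2)/|B|$. Each expectation is at most $1+C\rho^2/|B|$. In both cases the product is at most $\exp(C\rho^2L^{3/4})\le C$.

**The term $F_1$** Here the gain from loops must cancel against the loss from edges within a block. We capture the cancellation by solving a Poisson equation.

Call $x=(a,b)$ *active* if $a+1$ and $b+1$ lie in the same left block $B$. Then $F_1$ is a sum of increments $\omega$ over the steps of the walk. From an inactive point $\omega=0$, and from an active point
$$\omega=\begin{cases}(s-1)\theta,&a=b,\\[2pt]\Big(-\dfrac{s-1}{|B|}+\dfrac{C_0}{|B|^2}\Big)\mathbf 1(\text{the step is }(1,1)),&a\ne b.\end{cases}$$
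Let $V(a,b)=\mathbf 1(a=b)-1/|B|$ at active points, and $V=0$ elsewhere. Using the original walk $P$, define
$$h(x)=(s-1)\theta\sum_{t\ge0}E_xV(S_t).$$
Writing $\Delta$ for the change over one step, we have $E_x\Delta h=-(s-1)\theta V(x)$.

As a matrix, $V$ is the orthogonal projection that restricts a vector to the left blocks, shifted by one, and subtracts its mean on each. Hence $\|Vf\|_2^2\le\min(\|f\|_2^2,D^2\|\nabla f\|_2^2)$, where $\nabla$ is the first difference.

The walk $P$ is the jump chain of two independent Bernoulli($\rho$) counting processes, whose mean holding time is $1/(\rho(2-\rho))$. If $f_i^a$ is the mass function of $a+\mathrm{Bin}(i,\rho)$, it follows that
$$h(a,b)=(s-1)\rho^2\sum_{i\ge0}\langle Vf_i^a,Vf_i^b\rangle.$$
Put $\eta=\rho L^{1/4}\le L^{-1/8}$. By Lem. A.3,
$$|h|\le C\rho^2\sum_{i\ge0}\min\big((1+\rho i)^{-1/2},\,D^2(1+\rho i)^{-3/2}\big)\le C\rho D\le C\eta.$$

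At active points set
$$U(x)=\rho\Big(\eta+\frac1{|B|}\Big)\Big(\mathbf 1(a=b)+\frac1{|B|}\Big),$$
and set $U=0$ elsewhere. The kernels of $P$ and $\tilde P$ differ only when $a=b$, and there by $O(\rho)$. Also $h$ vanishes once $\max(a,b)\ge L_1$. Therefore $\tilde E_x\Delta h=-(s-1)\theta V(x)$, up to an error $O(\rho\eta)$ that occurs only at active points with $a=b$. Comparing with the definition of $\omega$, and using $(\Delta h)^2=\Delta(h^2)-2h\Delta h$, we obtain
$$|\tilde E_x(\omega+\Delta h)|\le CU(x),\qquad\tilde E_x\omega^2\le CU(x),\qquad\tilde E_x(\Delta h)^2\le\tilde E_x\Delta(h^2)+CU(x).\tag{16}$$

Consider the increment $\Xi=12(\omega+\Delta h)-\lambda\Delta(h^2)$ with $\lambda>0$. If $\lambda\sup|h|\le1$, then $|\Xi|\le14(|\omega|+|\Delta h|)\le C$. Hence
$$e^\Xi\le1+\Xi+C_1\big(\omega^2+(\Delta h)^2\big),$$
with $C_1$ independent of $\lambda$. Choose $\lambda=C_1$, which is allowed for large $L$. By (16) the terms in $\Delta(h^2)$ cancel, leaving $\tilde E_xe^\Xi\le1+C_2U(x)$.

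So $\exp\sum(\Xi-C_2U)$ is a supermartingale. The terms in $h$ telescope and are bounded. Fatou's lemma and Cauchy–Schwarz now give
$$\tilde Ee^{6F_1}\le C\Big(\tilde E\exp\Big(C_2\sum_tU(S_t)\Big)\Big)^{1/2}.\tag{17}$$

The active points with $a+b=t$ all belong to one block $B$, and there are at most $|B|$ of them. Their values of $U$ sum to at most $2\rho(\eta+1/|B|)$. On the left blocks $\bar\jmath\ge j/2$, so (11) gives $1/|B|\le CL^{1/12}(1+t)^{-1/3}$. By Lem. A.5,
$$\begin{aligned}\delta:=\sup_x\tilde E_x\sum_{t\ge0}U(S_t)&\le C\rho\sum_{t=0}^{2L}(1+t)^{-1/2}\big(\eta+L^{1/12}(1+t)^{-1/3}\big)\\&\le C(\rho^2L^{3/4}+\rho L^{1/4})\le C/\Lambda.\end{aligned}$$

We finish with Khas'minskii's argument. Ordering the times and applying the Markov property gives $\tilde E(\sum_tU(S_t))^k\le k!\,\delta^k$. Choose $\Lambda$ so that $C_2\delta\le1/2$. The expectation on the right of (17) is then at most $2$. This proves (12) and the proposition. ∎

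### A.4 Proof of Corollary 5.1

Since $\frac L{L+M}\binom{L+M}M=\binom{L+M-1}M$,
$$\mathbb E_M\,\rho=\alpha^{L+1}\sum_{M\ge0}\binom{L+M-1}M(1-\alpha)^M=\alpha.$$
Average the bounds of Thm. 4.1 over $M$. The upper bound is linear in $\rho$. The lower bound is convex in $\rho$, so Jensen's inequality applies. ∎

### A.5 Useful lemmas

**Lemma A.1.** *Let $f$ and $v$ be as in App. A.2. Let $Y$ be a function of $I$, and put $K'=K(w,N)+\operatorname{Ent}(Y)$. If $Q$ is a function of $Y$ with $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le r$, then*
$$\Big|\mathbb E\Big[v^\top Qv-\sum_{t\in I}Q_{tt}\Big]\Big|\le C\big(\sqrt{rK'}+K'\big).$$

*Proof.* Put $\xi_i=f(X^{(i)})$ and $T=\xi^\top Q\xi-\operatorname{tr}Q$. Under the forward process, $\mathbb E[T\mid I]$ is the quantity in square brackets.

We use the Hanson–Wright inequality in its exponential-moment form [12]. For independent bounded $\xi_i$ with mean $0$ and variance $1$, and a fixed symmetric $Q$ of operator norm at most $1$, it gives $\log\mathbb Ee^{\lambda T}\le C\lambda^2\|Q\|_F^2$ for $|\lambda|\le c$. This applies under $q$, with $\|Q\|_F^2\le r$.

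The average of $\mathrm{KL}(p_w(\cdot\mid Y)\|q)$ equals $K$ plus the mutual information of $X$ and $Y$, so it is at most $K'$. Applying the Donsker–Varadhan inequality given $Y$ yields $\lambda\mathbb ET\le K'+C\lambda^2r$. Take $\lambda=\pm\min(c,\sqrt{K'/r})$. ∎

**Lemma A.2.** *For $m\le N$, $S\subseteq[m]$ and $0\le j\le L-|S|$,*
$$\sum_{i=0}^{N-m}\mathbb P\big(J(i)=j,\ (I-i)\cap[m]=S\big)=\bar\rho^{-1}\,\mathbb P(I^+\cap[m]=S).$$
*For other $j$ the left side is zero.*

*Proof.* Divide the identity $\sum_i\binom ij\binom{N-m-i}{L-|S|-j}=\binom{N-m+1}{L-|S|+1}$ by $\binom NL=\bar\rho\binom{N+1}{L+1}$. ∎

**Lemma A.3.** *(a) If $f$ is the mass function of a sum of independent Bernoulli variables with total variance $\sigma^2$, then*
$$\|f\|_2^2\le\|f\|_\infty\le\frac C{1+\sigma},\qquad\|\nabla f\|_\infty\le\frac C{(1+\sigma)^2},\qquad\|\nabla f\|_2^2\le\frac C{(1+\sigma)^3}.$$
*(b) If $N\ge2L\ge4$ and $p_{ij}=\mathbb P(I_j=i)$, then*
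$$\sum_ip_{ij}^2\le C\rho\,\bar\jmath^{\,-1/2}\quad(j\le L),\qquad\sum_i(p_{i,j+1}-p_{ij})^2\le C\rho\,\bar\jmath^{\,-3/2}\quad(j<L).$$

*Proof.* (a) The characteristic function at $t$ has modulus at most $\exp(-\sigma^2(1-\cos t))$. Apply Fourier inversion and Parseval's identity.

(b) Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [13], so (a) applies to $J(i)$. Its variance is comparable to $\mu=\min(\rho i,L-\rho i)$. With $t=1+\min(j,L-j)$, we claim
$$\mathbb P(J(i)=j)\le Ct^{-1/2},\qquad|\mathbb P(J(i)=j+1)-\mathbb P(J(i)=j)|\le C/t.\tag{18}$$
We may assume $t\ge8$. If $\mu\ge t/2$, use (a). Otherwise $j$ and $j+1$ are at least $t/4$ from the mean, and Chebyshev's inequality bounds both probabilities by $C/t$.

Now $p_{ij}/\rho$ is the probability that a uniform $(L-1)$-subset of $[N-1]$ has $j-1$ elements below $i$. So (18) gives
$$p_{ij}\le C\rho\,\bar\jmath^{\,-1/2},\qquad|p_{i,j+1}-p_{ij}|\le C\rho/\bar\jmath.$$
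The first claim follows from $\sum_ip_{ij}=1$. For the second, note that
$$p_{ij}-p_{i,j+1}=\mathbb P(J(i)=j)-\mathbb P(J(i-1)=j).$$
The function $i\mapsto\binom ij\binom{N-i}{L-j}$ is log-concave, hence unimodal. So (18) gives $\sum_i|p_{i,j+1}-p_{ij}|\le C\bar\jmath^{\,-1/2}$. Multiply this by the pointwise bound. ∎

**Lemma A.4.** *Let $g_B$ be the density, relative to $\pi^{\otimes m}$, of the letters of $W$ at $m$ distinct positions of a block $B$. Put $\Gamma(y,y')=\mathbf 1(y=y')/\pi(y)-1$. Then $g_B\le e^{m^2/|B|}$, and $g_B=1$ if $m\le1$. For $m\le6$,*
$$g_B(y_1,\dots,y_m)=1-\frac1{|B|}\sum_{i<j}\Gamma(y_i,y_j)+O(|B|^{-2}).$$

*Proof.* Write $n=|B|$. The underlying points are distributed as independent uniform points conditioned to lie in distinct strata. By Bayes' rule,
$$g_B(y)=\mathbb P(\text{distinct strata}\mid\text{letters }y)\prod_{i=0}^{m-1}(1-i/n)^{-1},$$
where the probability refers to independent points. The logarithm of the product is at most $-n\int_0^{m/n}\log(1-x)\,dx\le m^2/n$. For $m\le6$, the product equals $1+\binom m2/n+O(n^{-2})$.

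Given the letters, points $i$ and $j$ share a stratum with probability $(1+\Gamma(y_i,y_j))/n+O(n^{-2})$. Each point falls in any given stratum with probability $O(1/n)$, so two different pairs both collide with probability $O(n^{-2})$. Inclusion–exclusion gives the expansion. ∎

**Lemma A.5.** *Under $\tilde P$, the walk started at $(a,b)$ visits $(a',b')$ with probability at most $C(1+n)^{-1/2}$, where $n=a'+b'-a-b\ge0$.*

*Proof.* Give the nearest-neighbor edges of $\mathbb Z$ conductance $1$. Attach a leaf to each integer, with conductance $sz$ at $0$ and $z$ elsewhere. Follow the difference $a-b$, and treat a $(1,1)$ step as a two-step trip to the leaf and back. This is the reversible walk on the weighted graph. The probability in question is its transition probability $p_n(a-b,a'-b')$.

The moves along $\mathbb Z$ form a simple random walk, and each arrival is followed by a bounded expected number of trips to the leaf. Hence $\sum_{k\le t}p_{2k}(j,j)\le C\sqrt{1+t}$ for every integer $j$. By reversibility, $p_{2t}(j,j)$ is nonincreasing in $t$, so $p_{2t}(j,j)\le C(1+t)^{-1/2}$.

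All integers have total conductance between $2$ and $C$. Reversibility and Cauchy–Schwarz therefore give
$$p_n(j,j')\le C\big(p_{2\lfloor n/2\rfloor}(j,j)\,p_{2\lceil n/2\rceil}(j',j')\big)^{1/2}\le C(1+n)^{-1/2}.\qquad∎$$
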